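\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{alg}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tm}{t_{\min}}
\newcommand{\tM}{t_{\max}}

\begin{document}
\title{Convergent and Nonconvergent Iterates of Subsampled Nonmonotone Spectral Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The subsampled spectral gradient methods of Bellavia, Krklec Jerinki\'c and Malaspina drive the gradient to zero by a line search with summable tolerances $\zeta_k$. We determine when this can be improved to convergence of the iterates. We consider bounded runs of the backtracking version that reach the full sample, on \L ojasiewicz functions with Lipschitz gradient. For nonincreasing tolerances, convergence is guaranteed if and only if $\sum\zeta_k^{1/2}<\infty$, and in our counterexample every Barzilai--Borwein step is accepted. If the function is $C^2$ and the upper safeguard on the spectral coefficient is eventually inactive, $\zeta_k\to0$ suffices, even when the limiting Hessian is singular or indefinite. If the safeguard may stay active and the Hessian is $\beta$-H\"older, the exact condition on nonincreasing vanishing tolerances is $\sum\zeta_k^{(1+\beta)/2}<\infty$. Here necessity is proved for Armijo constants at most $1/10$, by a function on which an open set of starting points yields a whole circle of limit points.
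\end{abstract}

\section{Introduction}
The purpose of this work is to find out how far the convergence theory of the spectral gradient methods in \cite{BKM} can be improved. These methods solve
\begin{equation}\label{problem}
\min_{x\in\R^n}f(x),\qquad f(x)=\frac1N\sum_{j=1}^Nf_j(x),
\end{equation}
where the gradients $\nabla f_j$ are Lipschitz continuous. They combine growing subsamples, the safeguarded steplength of Barzilai and Borwein \cite{BB}, and the line search of Li and Fukushima \cite{LF}, which relaxes the Armijo test by a tolerance $\zeta_k$.

For $f$ bounded below and sufficiently accurate samples, \cite[Theorem 3.1]{BKM} shows that $\sum\zeta_k<\infty$ implies $\nabla f(x_k)\to0$. For strongly convex $f$, \cite[Theorem 3.3]{BKM} gives $R$-linear convergence if the tolerances and the sampling errors decay $R$-linearly. The experiments in \cite{BKM} use the much slower sequence $\zeta_k=100k^{-1.1}$. This leaves open whether the iterates converge when stationary points are not isolated, and whether slow tolerances cause slow convergence.

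The usual tool for such questions is the \L ojasiewicz inequality, which holds for all real analytic functions \cite{Loj}. Without it, even a smooth gradient flow can accumulate on a circle \cite{PdM}. With it, convergence is known for monotone line searches \cite{AMA}, and for nonmonotone rules based on a maximum \cite{QP,LMS} or an average \cite{KL} of past values. These rules supply a decreasing reference value built from the iterates, whereas $\zeta_k$ is prescribed in advance. The closest results we know for prescribed tolerances are the frameworks of Sun et al.\ \cite{Sun} and Qiu et al.\ \cite{Qiu}. They require $\sum_k(\sum_{j\ge k}\zeta_j)^\mu<\infty$ for some $\mu\in(0,1)$. For $\zeta_k=k^{-p}$ this means $p>2$, which excludes the choice in \cite{BKM}. The Barzilai--Borwein iteration itself converges on strictly convex quadratics \cite{Ray,DL}, and locally $R$-linearly near a minimizer with positive definite Hessian \cite{LD,DHSZ,YY}.

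We show that the answer depends on the smoothness of $f$ and on the upper safeguard $\sigma_M$. Table \ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Necessary and sufficient conditions for all bounded runs of Algorithm \ref{alg} to converge on all \L ojasiewicz functions of a class. Here $\zeta_k$ is nonincreasing and tends to zero, $c_1\le1/10$ and $0<\beta\le1$.}\label{tab}
\medskip
\begin{tabular}{l|c|c}
\hline
\textbf{Smoothness}&\textbf{$\sigma_M$ eventually inactive}&\textbf{All runs}\\
\hline
Lipschitz gradient&$\sum\zeta_k^{1/2}<\infty$&$\sum\zeta_k^{1/2}<\infty$\\
and $\beta$-H\"older Hessian&no further condition&$\sum\zeta_k^{(1+\beta)/2}<\infty$\\
\hline
\end{tabular}
\end{table}

Sufficiency in the first row only slightly refines \cite{Sun,Qiu}. The contribution there is the counterexample, which shows that the exponent $p=2$ is a real barrier for unmodified spectral steps. The second row goes past this barrier. Its first entry needs only a continuous Hessian, of any signature, and gives the rates known for monotone methods. Its second entry shows that for $\zeta_k=100k^{-1.1}$ convergence can fail exactly when $\beta\le9/11$.

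Section 2 describes the method. Section 3 proves the convergence theorems, and Section 4 constructs the matching examples.

\section{The Method}
The four variants in \cite{BKM} differ in the choice of the subsamples and of the gradient displacement. Under the geometric schedule used there, the full sample is reached after finitely many iterations, and afterwards all variants reduce to the algorithm below. Our convergence theorems are asymptotic and apply to every schedule that reaches the full sample. In our examples we take $f_1=\dots=f_N=f$, so they apply to every variant and every schedule, with no sampling error.

\begin{alg}\label{alg}($k$-th iteration of the spectral gradient method)\\
\textbf{Input:} $x_k$, $\zeta_k\ge0$, $c_1\in(0,1)$, $0<\sigma_m<1<\sigma_M$, and $\sigma_{k-1}$, with $\sigma_{-1}=1$.
\begin{enumerate}
\item Set $g_k=\nabla f(x_k)$. If $g_k=0$, stop.
\item Let $t_k$ be the largest number $t=2^{-j}/\sigma_{k-1}$, $j=0,1,\dots$, such that
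\begin{equation}\label{LF}
f(x_k-tg_k)\le f(x_k)-c_1t\|g_k\|^2+\zeta_k .
\end{equation}
\item Set $s_k=-t_kg_k$, $x_{k+1}=x_k+s_k$ and $r_k=s_k^T(\nabla f(x_{k+1})-g_k)/\|s_k\|^2$.
\item Set $\sigma_k=r_k$ if $r_k\in[\sigma_m,\sigma_M]$, and $\sigma_k=1$ otherwise.
\end{enumerate}
\end{alg}

This is the backtracking version used in the experiments of \cite{BKM}, where $c_1=10^{-4}$. We try the unit steplength first and do not limit the number of halvings. The analysis in \cite{BKM} also imposes the Wolfe condition
\begin{equation}\label{wolfe}
g_{k+1}^Tg_k\le c_2\|g_k\|^2,\qquad c_1\le c_2<1 .
\end{equation}
Our convergence theorems do not need it, and our examples satisfy it.

A \emph{run} is an infinite sequence $\{x_k\}$ generated by Algorithm \ref{alg}. Throughout, $\nabla f$ is Lipschitz continuous with constant $L$. Every $t\le2(1-c_1)/L$ satisfies \eqref{LF}, so
\begin{equation}\label{steps}
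\tm:=\min\Big\{\frac1{\sigma_M},\frac{1-c_1}L\Big\}\le t_k\le\tM:=\frac1{\sigma_m},\qquad\|g_{k+1}\|\le\Gamma\|g_k\|,
\end{equation}
where $\Gamma=1+L\tM$. The upper safeguard is \emph{inactive} at iteration $k$ if $r_k\le\sigma_M$, which is always the case when $\sigma_M\ge L$. At such an iteration
\begin{equation}\label{spectral}
t_{k+1}r_k\le1 .
\end{equation}
Indeed, either $\sigma_k=r_k$, or $r_k<\sigma_m<1$ and $t_{k+1}\le1$.

We call $f$ a \emph{\L ojasiewicz function} if for every stationary point $x_*$ there are $C>0$ and an exponent $\theta\in[1/2,1)$ such that
\[
|f(x)-f(x_*)|\le C\|\nabla f(x)\|^{1/\theta}\quad\text{for all $x$ near $x_*$}.
\]
We denote by $\mathcal F_0$ the class of \L ojasiewicz functions with Lipschitz gradient, in any dimension. For $0<\beta\le1$, the class $\mathcal F_\beta$ consists of the $C^2$ functions in $\mathcal F_0$ with locally $\beta$-H\"older Hessian. The letters $c$ and $C$ denote positive constants, independent of the iteration, which may change from line to line.

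\section{Global Convergence}
We first record what the line search gives by itself.

\begin{lemma}\label{basic}
Let $f\in\mathcal F_0$, let $\zeta_k\to0$, and let $\{x_k\}$ be a bounded run. Then $f(x_k)$ has a limit $f_*$ and $g_k\to0$. Moreover, for some $\theta\in[1/2,1)$,
\begin{equation}\label{loj}
|f(x)-f_*|\le C\|\nabla f(x)\|^{1/\theta}
\end{equation}
on a neighborhood of the set of limit points of the run.
\end{lemma}
\begin{proof}
By the \L ojasiewicz inequality, $f$ is locally constant on its stationary set. It therefore has finitely many stationary values on a closed ball containing the run. If $f(x_k)$ does not converge, choose a number $a$, different from these values, strictly between its lower and upper limits. Infinitely often $f(x_k)\le a<f(x_{k+1})$. For these $k$, \eqref{LF} gives $c_1\tm\|g_k\|^2<\zeta_k$ and $a-\zeta_k<f(x_k)\le a$. A limit point of these iterates is stationary with value $a$, a contradiction.

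Hence $f(x_k)\to f_*$, and \eqref{LF} gives $g_k\to0$. To obtain \eqref{loj}, cover the compact set of limit points by finitely many \L ojasiewicz neighborhoods on which $\|\nabla f\|\le1$, and take the largest exponent.
\end{proof}

We now consider runs on which the upper safeguard is eventually inactive. We will show that the spectral steps decrease a merit function within a bounded number of iterations, whatever the tolerances allow. The next lemma proves the decrease for a quadratic model. Its induction over the eigenvalues follows Raydan \cite{Ray}. The additional point is to allow zero and negative eigenvalues.

\begin{lemma}\label{model}
Let $H$ be symmetric with $\|H\|\le L$, and let $P$ be the orthogonal projector onto the span of its eigenvectors with negative eigenvalues. There is $K>0$ with the following property. Suppose that $\|v_0\|=1$ and, for all $j\ge0$,
\begin{equation}\label{linear}
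v_{j+1}=(I-\tau_jH)v_j,\qquad\tau_j\in[\tm,\tM],\qquad\tau_{j+1}v_j^THv_j\le\|v_j\|^2 .
\end{equation}
Put $d_j=-\sum_{i<j}\tau_iv_i$. Then, for some $j\ge1$,
\[
\Delta_j:=v_0^Td_j+\tfrac12d_j^THd_j-K\big(\|Pv_j\|^2-\|Pv_0\|^2\big)<0 .
\]
\end{lemma}
\begin{proof}
Let $\lambda_1<\dots<\lambda_m$ be the positive eigenvalues of $H$. Let $a_j^i$ be the norm of the component of $v_j$ for $\lambda_i$, and $b_j$ the norm of its component for all nonpositive eigenvalues. The sequence $b_j$ is nondecreasing. We claim that there are constants $C_i$, independent of the sequences in \eqref{linear}, such that for every $\epsilon>0$
\begin{equation}\label{components}
a_j^i\le C_i(b_j+\epsilon)\quad\text{for all large }j .
\end{equation}

Assume this for the indices below $i$. The norm $w_j$ of the component of $v_j$ for the eigenvalues below $\lambda_i$ is then at most $C'(b_j+\epsilon)$ for large $j$, where $C'=1+\sum_{l<i}C_l$. Let $B=(5L/\lambda_i)^{1/2}$. If $a^i_j>Bw_j$, then $v_j\ne0$ and
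\[
v_j^T\big(H-\tfrac23\lambda_iI\big)v_j\ge\tfrac13\lambda_i(a_j^i)^2-\tfrac53Lw_j^2\ge0 .
\]
By \eqref{linear}, $\tau_{j+1}\lambda_i\le3/2$. Hence $a^i_{j+2}\le qa^i_{j+1}$ with $q=\max\{1/2,1-\tm\lambda_i\}<1$. If instead $a_j^i\le Bw_j$, then $a^i_{j+2}\le\Gamma^2Bw_j$. Since $b_j$ is nondecreasing, $\gamma_j=a_j^i/(b_j+\epsilon)$ satisfies
\[
\gamma_{j+2}\le\max\{q\gamma_{j+1},\Gamma^2BC'\}
\]
for large $j$. This proves \eqref{components} with $C_i=\Gamma^2BC'$.

Set $K=1+\sum_iC_i^2/\lambda_i$. Let $H^+$ be the pseudoinverse of $H$, and $\bar v$ the component of $v_0$ in $\ker H$. From $v_j=v_0+Hd_j$ we get
\[
v_0^Td_j+\tfrac12d_j^THd_j=\tfrac12v_j^TH^+v_j-\tfrac12v_0^TH^+v_0-\|\bar v\|^2\sum_{i<j}\tau_i .
\]
There are three cases.
\begin{itemize}
\item If $Pv_0\ne0$, then $\|Pv_j\|\to\infty$ and $b_j/\|Pv_j\|\to1$. By \eqref{components}, $\frac12v_j^TH^+v_j\le(K-1)\|Pv_j\|^2$ for large $j$. Hence $\Delta_j\to-\infty$.
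\item If $Pv_0=0$ and $\bar v\ne0$, then $v_j$ is bounded by \eqref{components}. Again $\Delta_j\to-\infty$.
\item If $Pv_0=0$ and $\bar v=0$, then $b_j=0$ and $v_j\to0$. Hence $\Delta_j\to-\frac12v_0^TH^+v_0<0$.\qedhere
\end{itemize}
\end{proof}

\begin{thm}\label{thmS}
Let $f\in\mathcal F_0$ be of class $C^2$ and let $\zeta_k\to0$. Let $\{x_k\}$ be a bounded run with $r_k\le\sigma_M$ for all large $k$. Then $\sum\|s_k\|<\infty$ and $x_k$ converges to a stationary point $x_*$. If $\theta$ is a \L ojasiewicz exponent at $x_*$, the convergence is $R$-linear for $\theta=1/2$, and
\[
\|x_k-x_*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)\quad\text{for }\theta>1/2 .
\]
\end{thm}
\begin{proof}
Let $x_*$ be a limit point and $H=\nabla^2f(x_*)$. With $P$ and $K$ from Lemma \ref{model}, define
\[
\Psi_k=f(x_k)-f_*-K\|Pg_k\|^2 .
\]
By Lemma \ref{basic}, $x_*$ is stationary, $\Psi_k\to0$, and $|\Psi_k|\le C\|g_k\|^{1/\theta}$ for large $k$.

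We claim that there is an integer $M$ such that, whenever $k\ge M$ and $\|x_k-x_*\|\le1/M$,
\begin{equation}\label{block}
\Psi_{k'}\le\Psi_k-\|g_k\|^2/M\quad\text{for some }k'\in\{k+1,\dots,k+M\}.
\end{equation}
Otherwise, choose a violating index $k(M)$ for each $M$. By \eqref{steps} and a diagonal argument, along a subsequence we have, for every $j\ge0$,
\[
g_{k(M)+j}/\|g_{k(M)}\|\to v_j,\qquad t_{k(M)+j}\to\tau_j,\qquad x_{k(M)+j}\to x_* .
\]
Let $\bar H_k$ be the mean of the Hessian on $[x_k,x_{k+1}]$. Then $g_{k+1}=(I-t_k\bar H_k)g_k$, and \eqref{spectral} reads $t_{k+1}g_k^T\bar H_kg_k\le\|g_k\|^2$. Since the Hessian is continuous, the limits satisfy \eqref{linear}. Taylor's formula gives
\[
\big(\Psi_{k(M)+j}-\Psi_{k(M)}\big)/\|g_{k(M)}\|^2\to\Delta_j .
\]
The left side exceeds $-1/M$ when $M\ge j\ge1$. Thus $\Delta_j\ge0$ for all $j$, which contradicts Lemma \ref{model}.

Let $\varphi(s)=\sgn(s)|s|^{1-\theta}$, and let $k,k'$ be as in \eqref{block} with $k$ large. By \eqref{steps}, both $|\Psi_k|$ and $|\Psi_{k'}|$ are at most $C\|g_k\|^{1/\theta}$. Hence $\varphi'\ge c/\|g_k\|$ almost everywhere between these two values, and
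\begin{equation}\label{length}
\sum_{k\le i<k'}\|s_i\|\le C\|g_k\|\le C_*\big(\varphi(\Psi_k)-\varphi(\Psi_{k'})\big)
\end{equation}
for a constant $C_*$. Choose a large $k_0$ such that $\|x_{k_0}-x_*\|$ and $2C_*\sup_{k\ge k_0}|\varphi(\Psi_k)|$ are both below $1/(2M)$. Define $k_{i+1}=k_i'$ by \eqref{block}. Summing \eqref{length} shows inductively that $\|x_{k_i}-x_*\|\le1/M$, so the construction never stops. It also shows that $\sum\|s_k\|<\infty$. Hence $x_k\to x_*$, and we may now use any exponent $\theta$ valid at $x_*$.

The rates follow by the standard argument of \cite{AB}. The numbers $\psi_i=\Psi_{k_i}$ decrease to zero and satisfy $\psi_{i+1}\le\psi_i-c\psi_i^{2\theta}$. If $\theta=1/2$, they decay geometrically. If $\theta>1/2$, convexity gives $\psi_{i+1}^{1-2\theta}\ge\psi_i^{1-2\theta}+(2\theta-1)c$, so $\psi_i=O(i^{-1/(2\theta-1)})$. Finally $k_i\le k_0+Mi$, and \eqref{length} gives $\|x_k-x_*\|\le C_*\psi_i^{1-\theta}$ for $k\ge k_i$.
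\end{proof}

In particular, for the regularized logistic problems of \cite{BKM} with $\sigma_M\ge L$, the tolerance $100k^{-1.1}$ does not prevent $R$-linear convergence.

For arbitrary runs we lose \eqref{spectral}, and the decay of $\zeta_k$ matters. We will use the following variant of the estimates in \cite{Sun,Qiu}.

\begin{lemma}\label{scalar}
Let $m_k\ge0$, $V_k\to0$ and $\theta\in[1/2,1)$. Let $\delta_k\ge0$ be nonincreasing and summable. If, for all large $k$,
\[
V_{k+1}\le V_k-cm_k^2+C\delta_k^2\qquad\text{and}\qquad V_k\le Cm_k^{1/\theta},
\]
then $\sum m_k<\infty$.
\end{lemma}
\begin{proof}
Put $R_k=\sum_{j\ge k}m_j^2$ and $Z_k=\sum_{j\ge k}\delta_j^2$. Summation gives $R_k\le C(m_k^{1/\theta}+Z_k)$ for large $k$. Let $a_i=(2^iR_{2^i})^{1/2}$ and $b_i=(2^iZ_{2^i})^{1/2}$. Some $k\in[2^i,2^{i+1})$ has $m_k\le2^{-i}a_i$, and $R_{2^{i+1}}\le R_k$. Therefore, for large $i$,
\[
a_{i+1}\le C2^{i/2}(2^{-i}a_i)^{1/(2\theta)}+Cb_i\le C2^{-i(1-\theta)/(2\theta)}(1+a_i)+Cb_i .
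\]
By monotonicity, $b_i\le\sum_{l\ge i}2^{(i-l)/2}\,2^l\delta_{2^l}$. Cauchy's condensation test then gives $\sum b_i<\infty$. The coefficient of $a_i$ above is eventually below $1/2$, so $\sum a_i<\infty$. By the Cauchy--Schwarz inequality, $\sum_{2^i\le k<2^{i+1}}m_k\le a_i$.
\end{proof}

In the next theorem the run may have infinite length (see Section 4.2). We therefore apply Lemma \ref{scalar} to corrected iterates. In the spirit of a Lyapunov--Schmidt reduction, the correction is a Newton step in the directions of large curvature.

\begin{thm}\label{thmH}
Let $f\in\mathcal F_\beta$ with $0\le\beta\le1$. If $\zeta_k$ is nonincreasing and $\sum\zeta_k^{(1+\beta)/2}<\infty$, then every bounded run converges to a stationary point.
\end{thm}
\begin{proof}
Lemma \ref{basic} applies. For $\beta=0$, use Lemma \ref{scalar} with $V_k=f(x_k)-f_*$, $m_k=\|g_k\|$ and $\delta_k=\zeta_k^{1/2}$. From now on $\beta>0$ and $k$ is large.

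The function $h(\lambda)=\lambda/\max\{\lambda^2,\sigma_m^2\}$ is bounded and Lipschitz continuous. It is also Lipschitz continuous on symmetric matrices. Indeed, if $A$ and $B$ have orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\mu_j,v_j)$, then
\[
\|h(A)-h(B)\|_F^2=\sum_{i,j}\big(h(\lambda_i)-h(\mu_j)\big)^2(u_i^Tv_j)^2\le C\|A-B\|_F^2 .
\]
With $H_k=\nabla^2f(x_k)$, define
\[
\hat x_k=x_k-h(H_k)g_k,\qquad p_k=\big(I-H_kh(H_k)\big)g_k,\qquad e_k=\|g_k\|^{1+\beta}.
\]
The H\"older condition gives $g_{k+1}=g_k-t_kH_kg_k+O(e_k)$ and $h(H_{k+1})=h(H_k)+O(\|g_k\|^\beta)$. These relations and the expansion of $\nabla f$ at $x_k$ yield
\begin{equation}\label{shadow}
\hat x_{k+1}-\hat x_k=-t_kp_k+O(e_k),\qquad\nabla f(\hat x_k)=p_k+O(e_k).
\end{equation}
The Hessian equals $H_k+o(1)$ on $[\hat x_k,\hat x_{k+1}]$, so
\[
f(\hat x_{k+1})-f(\hat x_k)=-t_k\|p_k\|^2+\tfrac12t_k^2p_k^TH_kp_k+o(\|p_k\|^2)+O(\|p_k\|e_k+e_k^2).
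\]
Since $1-\lambda h(\lambda)$ vanishes for $|\lambda|\ge\sigma_m$, we have $t_k|p_k^TH_kp_k|\le\|p_k\|^2$. By Young's inequality,
\begin{equation}\label{twosided}
-C(\|p_k\|^2+e_k^2)\le f(\hat x_{k+1})-f(\hat x_k)\le-\tfrac14\tm\|p_k\|^2+Ce_k^2 .
\end{equation}

It remains to absorb the term $Ce_k^2$. Let $D_k=f(x_k)-f(\hat x_k)$, so that $|D_k|+|D_{k+1}|\le C\|g_k\|^2$. By \eqref{LF}, the first inequality in \eqref{twosided}, and $e_k^2=o(\|g_k\|^2)$,
\[
D_k-D_{k+1}\ge2a\|g_k\|^2-\xi_k,\qquad a=\tfrac14c_1\tm,\quad\xi_k=\zeta_k+C\|p_k\|^2 .
\]
Put $W_k=D_k|D_k|^\beta$. For real $s\ge s'$ one has $s|s|^\beta-s'|s'|^\beta\ge2^{-\beta}(s-s')^{1+\beta}$. Thus, if $\xi_k\le a\|g_k\|^2$, then $W_k-W_{k+1}\ge ce_k^2$. Otherwise $e_k^2$, $|W_k|$ and $|W_{k+1}|$ are all $O(\xi_k^{1+\beta})$. In both cases
\begin{equation}\label{W}
W_{k+1}-W_k\le-ce_k^2+C\zeta_k^{1+\beta}+C\|p_k\|^{2+2\beta}.
\end{equation}

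Let $V_k=f(\hat x_k)-f_*+KW_k$ with a large constant $K$, and let $m_k=\|p_k\|+e_k$. Since $p_k\to0$, \eqref{twosided} and \eqref{W} give
\[
V_{k+1}\le V_k-cm_k^2+C\zeta_k^{1+\beta}.
\]
Moreover $\hat x_k-x_k\to0$ and $V_k\to0$. By \eqref{loj} and \eqref{shadow}, $V_k\le Cm_k^{1/\theta}+Ce_k^2\le Cm_k^{1/\theta}$. Lemma \ref{scalar} with $\delta_k=\zeta_k^{(1+\beta)/2}$ gives $\sum m_k<\infty$. By \eqref{shadow}, $\hat x_k$ converges, and hence so does $x_k$.
\end{proof}

\section{Counterexamples}
In this section we show that the condition of Theorem \ref{thmH} is exact for every $\beta$. The examples also show that Theorem \ref{thmS} needs both the continuous Hessian and the inactive safeguard. When $\sum\zeta_k<\infty$, they satisfy all the hypotheses of \cite[Theorem 3.1]{BKM}.

\subsection{Influence of the Smoothness}
The first example rests on one observation: if $g_k=-s_k$ for all $k$ and consecutive steps are orthogonal, then $r_k=1$, whatever the lengths of the steps.

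\begin{thm}\label{ex0}
Let $\zeta_k$ be nonincreasing with $\sum\zeta_k^{1/2}=\infty$. There are a function $f:\R^2\to\R$, with $L$ an absolute constant and
\[
0\le f\le40\|\nabla f\|^2\quad\text{on }\R^2,
\]
and a starting point such that, for all $c_1,c_2,\sigma_m,\sigma_M$:
\begin{enumerate}
\item[(i)] $t_k=r_k=1$ and \eqref{wolfe} holds for all $k$, so neither backtracking nor a safeguard is ever used;
\item[(ii)] the run is bounded and every point of $[-1,1]\times\{0\}$ is a limit point.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\rho_k$ be the largest integer power of $2$ not exceeding $\min\{(\zeta_k/8)^{1/2},1/(k+1)\}$. Then $\rho_k$ is nonincreasing and tends to zero, and $\sum\rho_k=\infty$ by the condensation test. A \emph{block} is a maximal set of indices on which $\rho_k$ is constant. A block with value $\rho$ has at most $1/\rho$ elements.

For signs $\epsilon_k=\pm1$ that are constant on blocks, define $x_k=(u_k,z_k)$ by
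\[
z_k=(-1)^k\epsilon_k\rho_k,\qquad h_k=|z_{k+1}-z_k|,\qquad u_0=0,\quad u_{k+1}=u_k+\epsilon_kh_k .
\]
If $k$ and $k+1$ are in the same block, $h_k=2\rho_k$. In general $\rho_k/2\le h_k\le2\rho_k$, and $z_{k+1}-z_k$ has the sign of $-z_k$. Therefore
\[
s_k:=x_{k+1}-x_k=\epsilon_kh_k\big(1,(-1)^{k+1}\big),\qquad s_k^Ts_{k+1}=0 .
\]
Start with $\epsilon_0=1$, and reverse the sign after a block exactly when $\epsilon_ku_k\ge1$ at its last index. Since $\sum h_k=\infty$, there are infinitely many reversals. The $h_k$ in a block sum to at most $2$, so $|u_k|\le5$. As $h_k\to0$ and $z_k\to0$, the sequence has property (ii).

We now construct $f$ with $\nabla f(x_k)=-s_k$. The closed discs $B_k$ with center $x_k$ and radius $\rho_k/10$ are disjoint. Indeed, in one block the first coordinates of the centers differ by at least $2\rho_k$. If $l>k$ lies in another block, then $|z_k|-|z_l|\ge\rho_k/2$.

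Let $w_k=-s_k-(0,2z_k)$. Then $\|w_k\|\le\frac52\rho_k$, and the second component of $w_k$ has modulus $2\rho_k-h_k\le\frac32\rho_k$. Fix a smooth $\kappa:\R^2\to[0,1]$, supported in $\{\|x\|<1/10\}$, with $\kappa(0)=1$. Let $M=\max\{100,10\|\nabla\kappa\|_\infty\}$. For $x=(u,z)$ put
\[
f(x)=z^2+\sum_kb_k(x),\qquad b_k(x)=\frac{\rho_k^2}M\,\kappa\Big(\frac{x-x_k}{\rho_k}\Big)\sin\frac{Mw_k^T(x-x_k)}{\rho_k^2}.
\]
The $b_k$ have disjoint supports, tend to zero in the $C^1$ norm, and have Hessians bounded by an absolute constant. Hence $\nabla f$ is Lipschitz continuous with an absolute constant. On $B_k$,
\[
0.8\rho_k^2\le f\le1.22\rho_k^2,\qquad|\partial_zf|\ge(1.8-1.5-0.1)\rho_k=0.2\rho_k .
\]
Outside the discs, $f=z^2$ and $\nabla f=(0,2z)$. Thus $0\le f\le40\|\nabla f\|^2$ everywhere.

Finally, $f(x_k)=\rho_k^2$ is nonincreasing and $g_k=(0,2z_k)+w_k=-s_k$. Since $\|g_k\|^2\le8\rho_k^2\le\zeta_k$, the step $t=1$ satisfies \eqref{LF}. Orthogonality gives \eqref{wolfe} and
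\[
r_k=s_k^T(s_k-s_{k+1})/\|s_k\|^2=1 .
\]
By induction, $\{x_k\}$ is the run of Algorithm \ref{alg} from $x_0$.
\end{proof}

\subsection{Influence of the Parameter $\sigma_M$}
When the curvature exceeds $\sigma_M$, the coefficient is reset to $1$ and the tolerances sustain an oscillation.

This is already visible for $f(x)=\lambda x^2/2$ on $\R$, with $\lambda=3\cdot2^J>\sigma_M$ and $J\ge0$ an integer. Let $c_1\le1/4$, $x_0\ne0$, and let $\zeta_k$ be nonincreasing. The trial values of $\lambda t$ are $3\cdot2^J,\dots,3,3/2$. The last one always passes \eqref{LF}, so $f(x_{k+1})\ge f(x_k)/4$. If $f(x_k)\le\zeta_k/5$, the value $3$ passes, so $f(x_{k+1})\ge4f(x_k)$. It follows that
\[
f(x_k)\ge\zeta_k/20\quad\text{for all large }k .
\]
Thus, for unrestricted safeguards, the $R$-linear decay of $\zeta_k$ in \cite[Theorem 3.3]{BKM} cannot be dropped. Also, this run has infinite length if $\sum\zeta_k^{1/2}=\infty$.

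The next example turns such an oscillation into a rotation. It is known from work on the edge of stability \cite{ALP,DNL} that oscillation across a valley causes a drift along it. There the drift reduces the curvature, whereas here it must keep one direction around a closed curve.

\begin{thm}\label{exH}
Let $0<\beta\le1$ and $c_1\le1/10$, and let $c_2,\sigma_m,\sigma_M$ and $Z>0$ be given. There are a coercive $f\in\mathcal F_\beta$ on $\R^2$, with exponent $1/2$ at every stationary point and a circle $\mathcal S$ of minimizers, and a neighborhood $U$ of $\mathcal S$ with the following property. Suppose that $\zeta_k\le Z$ is nonincreasing, tends to zero, and satisfies
\[
\sum_k\zeta_k^{(1+\beta)/2}=\infty .
\]
Then every $x_0\in U\setminus\mathcal S$ generates a bounded run that satisfies \eqref{wolfe} and whose set of limit points is $\mathcal S$.
\end{thm}
\begin{proof}
\emph{Step 1: the function.} Write $X=(1+z)(\cos u,\sin u)$ and $\rho=|z|$. Let $\delta=10^{-4}$. Fix a smooth $\chi:\R\to[0,1]$, supported in $(1,2)$ and equal to $1$ on $[1+\delta,2-\delta]$. Fix an integer $M\ge\max\{10^4,40(2+\|\chi'\|_\infty)\}$, and put
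\[
\Phi(u,\rho)=\frac{\rho^{2+\beta}}{2+\beta}+\rho^{1+\beta}\sum_{i\ge1}\frac{\chi(2^i\rho)}{M2^i}\cos\big(M2^i(u-\rho/4)\big).
\]
This function is $2\pi$-periodic in $u$. In the \emph{band} $2^{-i}\le\rho<2^{1-i}$ only the $i$-th term of the sum is present. With $\vartheta=M2^i(u-\rho/4)$ and $\chi=\chi(2^i\rho)$, we have there
\begin{equation}\label{Phi}
\Phi_u=-\rho^{1+\beta}\chi\sin\vartheta,\qquad\Phi_\rho=\rho^{1+\beta}\big(1+\tfrac14\chi\sin\vartheta+\eta\big),\qquad|\eta|\le\tfrac1{40}.
\end{equation}

Near the unit circle, the derivatives of $X\mapsto\Phi(u,\rho)$ of order $j\le3$ are $O(\rho^{2+\beta-j})$. Hence this function is $C^2$ across the circle, and its Hessian is $\beta$-H\"older. For the last claim, use the bound on third derivatives when $\|X-X'\|\le\frac12\max\{\rho,\rho'\}$, and the bound on second derivatives otherwise.

Take a smooth $\phi$ on $[0,\infty)$ with $\phi'<0$ on $[0,1)$ and $\phi(s)=\frac12(\sqrt s-1)^2$ for $s\ge1/4$. Take a smooth $\kappa$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
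\[
F(X)=\phi(\|X\|^2)+\kappa(\rho/\bar\rho)\,\Phi(u,\rho).
\]
The second term is $O(\rho^{2+\beta})$ and its gradient is $O(\rho^{1+\beta})$, uniformly for small $\bar\rho$. We can therefore fix $\bar\rho$ so that the only stationary points are the unit circle and the nondegenerate maximum at the origin. Near the circle, $F$ and $\|\nabla F\|^2$ are both comparable to $\rho^2$. Thus $F\in\mathcal F_\beta$, with exponent $1/2$.

Let $A\ge4\sigma_M$ be a power of $2$, and set $f(x)=AR^2F(x/R)$, with $R$ chosen below. In the variables $X=x/R$ and $\tau=At$, a trial point is $X^+=X-\tau\nabla F(X)$, and \eqref{LF} becomes
\begin{equation}\label{test}
F(X^+)-F(X)+c_1\tau\|\nabla F(X)\|^2\le\varepsilon_k^2,\qquad\varepsilon_k:=\big(\zeta_k/(AR^2)\big)^{1/2}.
\end{equation}
By assumption $\sum\varepsilon_k^{1+\beta}=\infty$.

\medskip
\emph{Step 2: three kinds of steps.} We follow the angle $u$ as a real number. As $\rho\to0$, uniformly in $u$ and in $\tau\in[1,A]$,
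\begin{equation}\label{polar}
z^+=z-\tau\big(z+\sgn(z)\Phi_\rho\big)+O(\rho^{2+2\beta}),\qquad u^+=u-\tau\Phi_u+O(\rho^{2+\beta}).
\end{equation}
In particular, $\nabla F(X^+)=(1-\tau)\nabla F(X)+o(\rho)$. So, for small $\rho$, such a step satisfies \eqref{wolfe} and has $r_k=A(1+o(1))>\sigma_M$. The coefficient is reset, and the next trial values are again $\tau=A,A/2,\dots$

The left side of \eqref{test} equals $\rho^2(q(\tau)+o(1))$, where $q(\tau)=\tau^2/2-(1-c_1)\tau$. We have
\[
q(1)<0,\qquad0<q(2)\le0.2,\qquad q(4)\le4.4,\qquad(\tau-1)^2\le\tfrac94q(\tau)\ \text{ for }\tau\ge4 .
\]
Thus $\tau=1$ always passes the test, and if $\tau<A$ is selected, then $2\tau$ has failed it. Consequently there is $\rho_*>0$ such that every step with $0<\rho_k\le\rho_*$ is of one of the following kinds.
\begin{itemize}
\item A \emph{long step} has $\tau\ge4$ and $2\rho_k\le\rho_{k+1}\le1.6\,\varepsilon_k$.
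\item A \emph{reflection} has $\tau=2$, $\varepsilon_k\le3\rho_k$ and $\rho_k+\rho_k^{1+\beta}\le\rho_{k+1}\le C\varepsilon_k$.
\item A \emph{short step} has $\tau=1$, $\rho_k\ge2.2\,\varepsilon_k$ and $\frac12\rho_k^{1+\beta}\le\rho_{k+1}\le2\rho_k^{1+\beta}\le\frac12\rho_k$.
\end{itemize}
In all three cases,
\begin{equation}\label{all}
|u_{k+1}-u_k|\le C\rho_k^{1+\beta},\qquad0<\rho_{k+1}\le\max\{\rho_k/2,C\varepsilon_k\}.
\end{equation}
We take $\rho_*$ small enough for Step 3 as well. Neither $\rho_*$ nor $C$ depends on $R$. Choose $R$ so that $C(Z/(AR^2))^{1/2}\le\rho_*$, and let $U$ be the annulus $\rho<\rho_*$. By \eqref{all}, a run starting in $U\setminus\mathcal S$ satisfies $0<\rho_k\le\rho_*$ for all $k$, and $\rho_k\to0$.

\medskip
\emph{Step 3: reflections advance the angle.} We claim that if all steps $k\in[l,m)$ are reflections, then
\begin{equation}\label{advance}
u_m-u_l\ge\tfrac14(\rho_m-\rho_l)-\tfrac1{100}\rho_m .
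\end{equation}
Let $v_k=u_k-\rho_k/4$ and $\omega=2\rho_k^{1+\beta}$. For small $\rho_*$, \eqref{Phi} and \eqref{polar} show that a reflection satisfies
\begin{align*}
\rho_{k+1}-\rho_k&=\omega\big(1+\tfrac14\chi\sin\vartheta+\eta_1\big),&|\eta_1|&\le\tfrac1{20},\\
v_{k+1}-v_k&=\omega\big(\tfrac{15}{16}\chi\sin\vartheta-\tfrac14+\eta_2\big),&|\eta_2|&\le\tfrac1{16}.
\end{align*}
Hence $|v_{k+1}-v_k|\le2(\rho_{k+1}-\rho_k)$. Moreover, $v_{k+1}>v_k$ whenever $\chi=1$ and $\sin\vartheta\ge1/2$. For small $\rho_*$, a reflection starting in band $i$ changes $\rho$ by at most $\delta2^{-i}$ and changes $\vartheta=M2^iv$ by at most $1$.

Consider the steps in $[l,m)$ that start with $2^i\rho_k\in[1+\delta,2-\delta]$. They are consecutive, because $\rho_k$ increases. Let $\vartheta_*$ be the largest number congruent to $\pi/6$ modulo $2\pi$ that does not exceed the value of $\vartheta$ at the first of them. The phase increases when it lies in $[\vartheta_*,\vartheta_*+2\pi/3]$, and it cannot jump over this interval. So it stays at least $\vartheta_*$, and the net loss of $v$ over these steps is at most $2\pi/(M2^i)$.

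The other steps starting in band $i$ increase $\rho$ by at most $4\delta2^{-i}$ in total. They therefore decrease $v$ by at most $8\delta2^{-i}$. Summing over the bands with $2^{-i}\le\rho_m$ gives
\[
v_m-v_l\ge-2\rho_m(8\delta+2\pi/M)\ge-\rho_m/100,
\]
which is \eqref{advance}.

\medskip
\emph{Step 4: the total advance is infinite.} There are infinitely many short steps, since the other steps increase $\rho_k$. There are also infinitely many other steps. Otherwise $\varepsilon_k\le\rho_k$ would decay geometrically, contradicting $\sum\varepsilon_k^{1+\beta}=\infty$.

Choose $a_1<b_1<a_2<b_2<\cdots$ so that no step in $[a_j,b_j)$ is short and all steps in $[b_j,a_{j+1})$ are short. Call $[a_j,a_{j+1})$ the $j$-th \emph{cycle}, and put $E_j=\varepsilon_{a_j}$. For $j\ge2$, Step 2 and the monotonicity of $\varepsilon_k$ give
\begin{equation}\label{cycle}
\rho_{b_j}\le CE_j,\qquad\tfrac12E_j^{1+\beta}\le\rho_{a_j}\le CE_{j-1}^{1+\beta}.
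\end{equation}

Let $j$ be large. The sum of $\rho_k^{1+\beta}$ over the long and short steps of the cycle is $O(\rho_{b_j}^{1+\beta})$, by comparison with geometric series. The same sum over its reflections is at most $\rho_{b_j}$. By \eqref{cycle}, the cycle has $O(\log(1/E_j))$ long steps, and at all its other steps $\varepsilon_k\le3\rho_k$. Hence
\begin{equation}\label{cost}
|u_{a_{j+1}}-u_{a_j}|\le CE_j,\qquad\sum_{a_j\le k<a_{j+1}}\varepsilon_k^{1+\beta}\le CE_j .
\end{equation}
The second inequality shows that $\sum E_j=\infty$.

Call the cycle \emph{regular} if $E_{j+1}\ge0.9E_{j-1}$. The other cycles satisfy $E_j\le10(E_{j-1}-E_{j+1})$, so their values $E_j$ have a finite sum. By \eqref{cost}, they change the angle by a bounded total amount.

Consider a regular cycle with $j$ large. Then $\rho_{b_j}\ge2.2E_{j+1}\ge1.98E_j$. Let $l$ be the index following its last long step, or $l=a_j$ if there is none. In the first case $\rho_l\le1.6E_j$ by Step 2. In the second case the same bound follows from \eqref{cycle} and regularity. All steps in $[l,b_j)$ are reflections, and $\rho_{b_j}-\rho_l\ge\rho_{b_j}/6$.

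Apply \eqref{advance} to every maximal string of reflections in the cycle. These strings are separated by long steps, so their final values of $\rho$ sum to at most $2\rho_{b_j}$. The long and short steps change $u$ by $O(\rho_{b_j}^{1+\beta})$. Therefore
\[
u_{a_{j+1}}-u_{a_j}\ge\Big(\frac1{24}-\frac1{50}-o(1)\Big)\rho_{b_j}\ge\frac{E_j}{50}.
\]
The values $E_j$ of the regular cycles have an infinite sum, so $u_{a_j}\to+\infty$. Since $u_{k+1}-u_k\to0$ and $\rho_k\to0$, the set of limit points is the whole circle.
\end{proof}

For $\zeta_k=100k^{-1.1}$, $k\ge1$, the series in Theorem \ref{exH} diverges exactly when $\beta\le9/11$. For larger $\beta$, Theorem \ref{thmH} guarantees convergence of every bounded run.

\section{Conclusions}
We determined which nonincreasing vanishing tolerances guarantee convergence of bounded spectral gradient iterates on \L ojasiewicz functions. Under the smoothness assumed in \cite{BKM}, summability is not enough, even when every spectral step is accepted. For $C^2$ functions and $\sigma_M\ge L$, any vanishing tolerances give convergence with the rates of monotone methods. A safeguard below the curvature can destroy this property, and for $c_1\le1/10$ the exact condition then depends on the H\"older exponent of the Hessian.

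The convergence theorems use the bounded steplengths produced by backtracking and assume that the full sample is reached. They do not cover unbounded Wolfe steps or methods that keep subsampling indefinitely.

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005), 531--547.
\bibitem{ALP} S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. \emph{ICML}, 2022.
\bibitem{AB} H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116 (2009), 5--16.
\bibitem{BB} J. Barzilai, J. M. Borwein. Two-point step size gradient methods. \emph{IMA J. Numer. Anal.} 8 (1988), 141--148.
\bibitem{BKM} S. Bellavia, N. Krklec Jerinki\'c, G. Malaspina. Subsampled nonmonotone spectral gradient methods. arXiv:1812.06822.
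\bibitem{DHSZ} Y.-H. Dai, W. W. Hager, K. Schittkowski, H. Zhang. The cyclic Barzilai--Borwein method for unconstrained optimization. \emph{IMA J. Numer. Anal.} 26 (2006), 604--627.
\bibitem{DL} Y.-H. Dai, L.-Z. Liao. $R$-linear convergence of the Barzilai and Borwein gradient method. \emph{IMA J. Numer. Anal.} 22 (2002), 1--10.
\bibitem{DNL} A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. \emph{ICLR}, 2023.
\bibitem{KL} C. Kanzow, L. Lehmann. Convergence of nonmonotone proximal gradient methods under the Kurdyka--\L ojasiewicz property without a global Lipschitz assumption. \emph{J. Optim. Theory Appl.}, 2025.
\bibitem{LF} D.-H. Li, M. Fukushima. A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. \emph{Optim. Methods Softw.} 13 (2000), 181--201.
\bibitem{LMS} P. Liu, B. Mordukhovich, H. Shen. Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320.
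\bibitem{LD} W. Liu, Y.-H. Dai. Minimization algorithms based on supervisor and searcher cooperation. \emph{J. Optim. Theory Appl.} 111 (2001), 359--379.
\bibitem{Loj} S. \L ojasiewicz. \emph{Ensembles semi-analytiques}. IHES, 1965.
\bibitem{PdM} J. Palis, W. de Melo. \emph{Geometric Theory of Dynamical Systems}. Springer, 1982.
\bibitem{QP} Y. Qian, S. Pan. Convergence of a class of nonmonotone descent methods for Kurdyka--\L ojasiewicz optimization problems. \emph{SIAM J. Optim.} 33 (2023), 638--651.
\bibitem{Qiu} J. Qiu, B. Ma, X. Li, A. Milzarek. A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273.
\bibitem{Ray} M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. \emph{IMA J. Numer. Anal.} 13 (1993), 321--326.
\bibitem{Sun} T. Sun, H. Jiang, L. Cheng, W. Zhu. A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations. arXiv:1709.04072.
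\bibitem{YY} S. Yang, Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\R^d$ and Hilbert spaces. arXiv:2608.07839.
\end{thebibliography}
\end{document}
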